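\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[An inverse random source problem]{A short proof of uniqueness in an inverse random source problem for the time fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper revisits the one-dimensional time fractional diffusion equation whose source is a spatial white noise multiplied by an unknown function of time. Gong, Li, Wang and Xu showed that the direct problem is well-posed, and that the variance of the Fourier transformed boundary data determines the Fourier modulus of the unknown function. A simpler proof is given, which needs neither the Green function nor the theory of mild solutions. After one integration in space, the problem in the frequency domain amounts to inverting $I+({\rm i}\omega)^\alpha K$, where $K$ is the covariance operator of the Brownian motion. The inverse is a contraction because $K$ is nonnegative. The well-posedness, the uniqueness and the instability estimate are all deduced from this fact, with explicit constants.
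\end{abstract}

\maketitle

\section{Introduction}

Diffusion equations with a fractional derivative in time are standard models for transport with memory \cite{MK}. Their sources often have to be inferred from measurements of the solution. A typical inverse problem of this kind is to find the temporal factor of a source from observations at a single point \cite{LZ}.

When the source is random, the data consist of statistics of the solution. Inverse random source problems for the Helmholtz equation are treated in \cite{BCL,BCLZ}. For fractional diffusion equations, most of the literature concerns noise that depends on time: spatial factors of the source are recovered from moments of the final data in \cite{FLW,NHZ}, temporal factors are studied in \cite{LWZ}, and partial boundary measurements are used in \cite{LLZ}.

Noise that depends on space was considered by Gong, Li, Wang and Xu \cite{GLWX}. With $D=(0,1)$ and $\alpha\in(0,1)$, their model is
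\begin{equation}\label{model}
\begin{cases}
\partial_t^\alpha u(x,t)-\partial_{xx}u(x,t)=F(t)\dot W_x,\quad &(x,t)\in D\times\mathbb R_+,\\
u(x,0)=0, &x\in\overline D,\\
\partial_xu(0,t)=0,\quad u(1,t)=0, &t\in\mathbb R_+.
\end{cases}
\end{equation}
Here $W$ is a standard Brownian motion in the variable $x$, the function $F\in H^1(\mathbb R_+)$ is deterministic with $F(0)=0$, and
\[
\partial_t^\alpha v(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\tau)^{-\alpha}v'(\tau)\,d\tau
\]
is the Caputo derivative. Let $U(x,\omega)$ be the Fourier transform of $u$ in time. The main theorem of \cite{GLWX} asserts that the variance $\mathbb V[U(0,\omega)]$ determines $|\hat F(\omega)|$. It is accompanied by the well-posedness of the direct problem and by an estimate showing that the reconstruction is unstable.

The argument in \cite{GLWX} transforms the Caputo derivative by a contour integral and constructs the Green function $g_\omega$, separately for $\omega=0$ and $\omega\ne0$. It then relies on the theory of mild solutions from \cite{BCL} and on It\^o's isometry. Upper and lower bounds for the integrals of $|g_\omega|^2$ are obtained by analyzing three auxiliary functions. The lower bound can be shortened by noting that $g_\omega(0,\cdot)\not\equiv0$, but this leaves the other steps in place. The closest later work known to us is that of Feng, Yao, Li and Wang \cite{FYLW}. It extends the results to multi-term equations driven by a fractional Brownian motion, and is based on the same Green function and an isometry for its stochastic integral.

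In this paper, we integrate the equation once in $x$ and take the flux $Q=-\partial_xU$ as the unknown. The white noise becomes the continuous function $W$, the boundary conditions are absorbed into the equation, and the observation becomes a bounded functional on $L^2(D)$:
\[
\big(I+({\rm i}\omega)^\alpha K\big)Q=\hat F(\omega)W,\qquad U(0,\omega)=\int_DQ\,dx.
\]
Here $K$ is the integral operator with kernel $\min\{x,y\}$. Since $K\ge0$, the operator on the left is invertible. Hence $U(0,\omega)$ is $\hat F(\omega)$ times the inner product of $W$ with a known nonzero function. Such an inner product has positive variance, and the uniqueness follows. The equation is solved path by path, all frequencies are treated together, and no series expansion is needed. Only the mean and the covariance of $W$ enter the argument.

The reduction to the frequency domain and the use of the variance are due to \cite{GLWX}. The pathwise treatment of two-point boundary value problems with white noise is classical, see Nualart and Pardoux \cite{NP}, and pathwise solutions are used for an inverse Helmholtz problem in \cite{BCLZ}. Solving an equation with memory by the Laplace transform and a resolvent bound is also standard \cite{P}. Our contribution is the observation that, in terms of the flux, a single elementary bound yields all four theorems of \cite{GLWX}.

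Section \ref{sec:frac} collects the facts needed about the Laplace transform. The direct problem is solved in Section \ref{sec:direct}, the uniqueness and the instability are proved in Section \ref{sec:inverse}, and Section \ref{sec:concl} contains closing remarks. Theorems \ref{thm:freq}, \ref{thm:time}, \ref{thm:unique} and \ref{thm:instab} carry the same numbers as their counterparts in the arXiv version of \cite{GLWX}. The appendix, on which these theorems do not depend, settles a discrepancy between the statement and the proof of \cite[Theorem 3.3]{GLWX}.

\section{The time fractional derivative}\label{sec:frac}

In this section, we fix the notation and compute the Laplace transform of the Caputo derivative. Real values of the Laplace variable suffice for this computation.

Let $X$ be the complex space $L^2(D)$, with norm $\|\cdot\|$ and inner product $\langle f,h\rangle=\int_Df\overline h\,dx$. We write $H_0^1(\mathbb R_+;X)$ for the space of $v\in H^1(\mathbb R_+;X)$ with $v(0)=0$, and $H^1_0(\mathbb R_+)$ for its scalar version. Set
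\[
\mathcal Lv(p)=\int_0^\infty e^{-pt}v(t)\,dt,\qquad \hat v(\omega)=\int_0^\infty e^{-{\rm i}\omega t}v(t)\,dt,
\]
the second integral being understood in the sense of Plancherel. Powers take their principal values, and $0^\alpha=0$. Thus $p^\alpha$ is continuous, with $\Re[p^\alpha]\ge0$, on the half-plane $\Re p\ge0$.

We use two textbook facts \cite[Sections 1.7 and 1.8]{ABHN}. First, if $\mathcal Lv(p)$ converges absolutely for all $p>0$, then these values determine $v$ almost everywhere. The second is the Paley--Wiener theorem: $\mathcal L$ maps $L^2(\mathbb R_+;X)$ isometrically onto the space of holomorphic functions $\Phi:\{\Re p>0\}\to X$ for which the norm
\[
\sup_{a>0}\Big(\frac1{2\pi}\int_{\mathbb R}\|\Phi(a+{\rm i}\omega)\|^2d\omega\Big)^{1/2}
\]
is finite, and $\mathcal Lv(a+{\rm i}\,\cdot)\to\hat v$ in $L^2(\mathbb R;X)$ as $a\to0^+$. Both facts also hold for scalar functions.

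\begin{lemma}\label{lem:frac}
If $v\in H_0^1(\mathbb R_+;X)$ and $p>0$, then $\mathcal L[\partial_t^\alpha v](p)$ converges absolutely and equals $p^\alpha\mathcal Lv(p)$.
\end{lemma}

\begin{proof}
The function $\partial_t^\alpha v$ is the convolution of $t^{-\alpha}/\Gamma(1-\alpha)$ and $v'$. Their Laplace transforms converge absolutely. The first equals $p^{\alpha-1}$ by the definition of $\Gamma$, and the second equals $p\mathcal Lv(p)$ since $v(0)=0$. The lemma follows from Fubini's theorem.
\end{proof}

\section{The direct problem}\label{sec:direct}

In this section, we write the equation in integrated form and solve it for each path of $W$, first in the frequency domain and then in the time domain.

Define the mutually adjoint contractions $J,J^*$ on $X$, and their product $K$, by
\[
Jf(x)=\int_0^xf(y)\,dy,\qquad J^*f(x)=\int_x^1f(y)\,dy,\qquad K=JJ^*.
\]
By Fubini's theorem, $K$ has the kernel $\min\{x,y\}$. The operator $J^*$ is a bijection from $X$ onto $V=\{v\in H^1(D):v(1)=0\}$, with inverse $v\mapsto-v'$. Since $W_0=0$, the white noise acts on $V$ by
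\begin{equation}\label{noise}
\int_D\varphi\,dW=-\int_DW\varphi'\,dx,\qquad\varphi\in V.
\end{equation}

Solutions are understood in the usual weak sense. Given $f\in X$ and $c\in\mathbb C$, a function $v\in V$ solves $f-v''=c\dot W$ with $v'(0)=v(1)=0$ if
\[
\langle f,\varphi\rangle+\langle v',\varphi'\rangle=-c\langle W,\varphi'\rangle\quad\forall\,\varphi\in V.
\]
Writing $\varphi=J^*h$ with $h\in X$ arbitrary, we see that this is equivalent to
\begin{equation}\label{integrated}
Jf-v'=cW.
\end{equation}

\subsection{The direct problem in the frequency domain}

Fix a representative of $\hat F$, the continuous one if it exists, and put $s=({\rm i}\omega)^\alpha$. The problem in the frequency domain is
\begin{equation}\label{freq}
sU-\partial_{xx}U=\hat F(\omega)\dot W_x\quad\text{in }D,\qquad\partial_xU(0,\omega)=U(1,\omega)=0.
\end{equation}
The following lemma takes the place of the Green function and its estimates.

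\begin{lemma}\label{lem:R}
If $\Re z\ge0$, then $I+zK$ is invertible on $X$, and $R_z:=(I+zK)^{-1}$ satisfies $\|R_z\|\le1$.
\end{lemma}

\begin{proof}
For $f\in X$ we have
\[
\Re\langle(I+zK)f,f\rangle=\|f\|^2+\Re z\,\|J^*f\|^2\ge\|f\|^2,
\]
so that $\|(I+zK)f\|\ge\|f\|$. Thus $I+zK$ is injective and has closed range. The range is dense because the adjoint $I+\overline zK$ is injective as well.
\end{proof}

\begin{theorem}\label{thm:freq}
Let $F\in L^2(\mathbb R_+)$. For every $\omega\in\mathbb R$ and every path of $W$, the problem \eqref{freq} has exactly one solution, namely
\begin{equation}\label{U}
U(\cdot,\omega)=\hat F(\omega)J^*R_sW.
\end{equation}
If $F\in H_0^1(\mathbb R_+)$, then
\[
\mathbb E\|{\rm i}\omega U\|^2_{L^2(\mathbb R;X)}\le\pi\|F'\|^2_{L^2(\mathbb R_+)}.
\]
\end{theorem}

\begin{proof}
Write $U=J^*Q$. By \eqref{integrated}, the problem reads $(I+sK)Q=\hat F(\omega)W$. Lemma \ref{lem:R} gives \eqref{U} and $\|U(\cdot,\omega)\|\le|\hat F(\omega)|\|W\|$. The estimate follows from $\mathbb E\|W\|^2=\frac12$ and $\|\omega\hat F\|^2_{L^2(\mathbb R)}=2\pi\|F'\|^2_{L^2(\mathbb R_+)}$.
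\end{proof}

\subsection{The direct problem in the time domain}

In accordance with \eqref{integrated}, a solution of \eqref{model} is a function $u\in H_0^1(\mathbb R_+;X)\cap L^2(\mathbb R_+;V)$ such that
\begin{equation}\label{time}
J\partial_t^\alpha u-\partial_xu=F(t)W\quad\text{for almost every }t>0.
\end{equation}

\begin{theorem}\label{thm:time}
Let $F\in H_0^1(\mathbb R_+)$. For every path of $W$, the problem \eqref{model} has exactly one solution $u$. For each $x\in\overline D$, the Fourier transform of $u(x,\cdot)$ is $U(x,\cdot)$. Moreover,
\begin{equation}\label{est}
\mathbb E\int_0^\infty\big(\|u(\cdot,t)\|^2+\|\partial_tu(\cdot,t)\|^2\big)\,dt\le\frac12\|F\|^2_{H^1(\mathbb R_+)}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:frac} and \ref{lem:R}, a function $u=J^*q$ in the above class satisfies \eqref{time} if and only if
\begin{equation}\label{laplace}
\mathcal Lq(p)=\mathcal LF(p)M(p)\quad\forall\,p>0,\qquad\text{where }M(p):=R_{p^\alpha}W.
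\end{equation}
This proves the uniqueness.

Since operator inversion is holomorphic, $M$ is holomorphic for $\Re p>0$ and continuous for $\Re p\ge0$. By Lemma \ref{lem:R}, $\|M(p)\|\le\|W\|$. The Paley--Wiener theorem therefore provides $q,q_1\in L^2(\mathbb R_+;X)$ with
\[
\mathcal Lq=M\mathcal LF,\qquad\mathcal Lq_1=M\mathcal L[F']=p\mathcal Lq,
\]
whose norms are at most $\|W\|\|F\|_{L^2}$ and $\|W\|\|F'\|_{L^2}$, respectively. The functions $q$ and $\int_0^tq_1\,d\tau$ have the same Laplace transform, so they coincide. Hence $q\in H^1_0(\mathbb R_+;X)$, and $u=J^*q$ is a solution with
\[
\|u\|_{H^1(\mathbb R_+;X)}\le\|W\|\,\|F\|_{H^1(\mathbb R_+)}.
\]
As a bounded linear function of $W$, the solution is measurable. Squaring and taking the expectation gives \eqref{est}.

Finally, letting $\Re p\to0^+$ in $\mathcal Lq=M\mathcal LF$ yields $\hat q(\omega)=\hat F(\omega)R_sW$ for almost every $\omega$. Applying the bounded functional $f\mapsto\int_x^1f\,dy$, we obtain $\hat u(x,\cdot)=U(x,\cdot)$.
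\end{proof}

\subsection{Comparison with the mild solution}

We now check that \eqref{U} is the solution studied in \cite{GLWX}. This serves only to match the statements of the two papers.

Let $\chi_y$ be the indicator function of $(y,1)$, and write $\mathbf 1=\chi_0$. For $y\in D$, the Green function $g=g_\omega(\cdot,y)$ is defined by $g''-sg=\delta_y$ and $g'(0)=g(1)=0$. Integrating once gives $sJg-g'=-\chi_y$, that is, $g=-J^*R_s\chi_y$. Since the kernel of $K$ is symmetric, $\int_DfR_sh\,dx=\int_DhR_sf\,dx$ for all $f,h\in X$. Hence $g_\omega(x,\cdot)=-J^*R_s\chi_x$ for $x\in\overline D$, and \eqref{noise} gives
\[
-\hat F(\omega)\int_Dg_\omega(x,y)\,dW_y=\hat F(\omega)\int_DWR_s\chi_x\,dy=\hat F(\omega)\int_x^1R_sW\,dy=U(x,\omega).
\]
The left-hand side is the mild solution of \cite[Theorem 3.2]{GLWX}. Since the kernel of $K$ is real, $R_s^*\mathbf 1=R_{\overline s}\mathbf 1$ is the complex conjugate of $R_s\mathbf 1$, so we also have
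\begin{equation}\label{same}
\int_D|g_\omega(0,y)|^2dy=\|J^*R_s^*\mathbf 1\|^2.
\end{equation}

\begin{remark}\label{rem:pointwise}
The bound on $\partial_tu$ established in the proof of \cite[Theorem 3.3]{GLWX} is integrated in time, as in \eqref{est}. The statement of that theorem displays it at each fixed time instead. Appendix \ref{sec:app} shows that the latter form is true for $\alpha\ge2/3$ and false for $\alpha<2/3$.
\end{remark}

\section{The inverse problem}\label{sec:inverse}

In this section, we recover $|\hat F|$ from the variance of $U(0,\cdot)$, which by Theorem \ref{thm:time} is the Fourier transform of the measured field $u(0,\cdot)$. Put
\[
\psi_\omega=R_s^*\mathbf 1,\qquad m(\omega)=\|J^*\psi_\omega\|^2.
\]
These quantities depend only on $\alpha$ and $\omega$.

\subsection{Uniqueness}

We first record that $K$ is the covariance operator of $W$.

\begin{lemma}\label{lem:cov}
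For $\psi\in X$, the random variable $\langle W,\psi\rangle$ has mean zero and variance $\|J^*\psi\|^2$.
\end{lemma}

\begin{proof}
We have $\mathbb E[W_x]=0$ and $\mathbb E[W_xW_y]=\min\{x,y\}$. By Fubini's theorem, the mean vanishes and $\mathbb E|\langle W,\psi\rangle|^2=\langle K\psi,\psi\rangle=\|J^*\psi\|^2$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $F\in L^2(\mathbb R_+)$; in particular, $F$ may be any function in $H^1(\mathbb R_+)$. For every $\omega\in\mathbb R$, we have $m(\omega)>0$ and
\begin{equation}\label{recon}
|\hat F(\omega)|^2=\frac{\mathbb V[U(0,\omega)]}{m(\omega)}.
\end{equation}
Thus $\mathbb V[U(0,\omega)]$ determines $|\hat F(\omega)|$ uniquely.
\end{theorem}

\begin{proof}
By \eqref{U},
\[
U(0,\omega)=\hat F(\omega)\langle R_sW,\mathbf 1\rangle=\hat F(\omega)\langle W,\psi_\omega\rangle,
\]
so Lemma \ref{lem:cov} gives $\mathbb V[U(0,\omega)]=|\hat F(\omega)|^2m(\omega)$. Since $J^*$ and $R_s^*$ are injective, $m(\omega)=\|J^*R_s^*\mathbf 1\|^2>0$.
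\end{proof}

\subsection{Instability}

By \eqref{same}, $m(\omega)$ is the integral estimated in \cite[Theorem 4.3]{GLWX}. That estimate holds with the constant one.

\begin{theorem}\label{thm:instab}
For $\omega\neq0$, we have $m(\omega)\le|\omega|^{-\alpha}$. Hence \eqref{recon} multiplies an error in the variance by at least $|\omega|^\alpha$.
\end{theorem}

\begin{proof}
Take the inner product of $(I+\overline sK)\psi_\omega=\mathbf 1$ with $\psi_\omega$. Since $\Re s\ge0$ and $\|\psi_\omega\|\le1$, we get
\[
|\omega|^\alpha m(\omega)\le\big|\|\psi_\omega\|^2+\overline s\,m(\omega)\big|=|\langle\mathbf 1,\psi_\omega\rangle|\le1.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the well-posedness of \eqref{model}, the unique determination of $|\hat F|$ and the instability estimate from the single inequality $\|(I+zK)^{-1}\|\le1$ for $\Re z\ge0$. The formula \eqref{recon} agrees with the one in \cite{GLWX}, so the input of the PhaseLift step in that paper is unchanged. We have not addressed the phase retrieval itself.

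The proof does not use that $W$ is Gaussian. Replace $W$ in \eqref{integrated} by any centered random element of $X$ such that $\mathbb E\|W\|^2<\infty$ and $\mathbb E|\langle W,\psi\rangle|^2>0$ for all $\psi\ne0$. Then Theorems \ref{thm:freq} and \ref{thm:time} hold with their constants multiplied by $2\mathbb E\|W\|^2$, and Theorem \ref{thm:unique} holds with $m(\omega)=\mathbb E|\langle W,\psi_\omega\rangle|^2$, by the same proofs. The reduction to the flux, on the other hand, relies on the space dimension being one.

\appendix

\section{The estimate at a fixed time}\label{sec:app}

In this appendix, we justify Remark \ref{rem:pointwise}. The estimate in question is
\begin{equation}\label{pointwise}
\mathbb E\|\partial_tu(\cdot,t)\|^2\le C\|F\|^2_{H^1(\mathbb R_+)}\quad\forall\,F\in H^1_0(\mathbb R_+),
\end{equation}
where $C$ is independent of $t$ and $F$.

\begin{theorem}
If $\alpha\ge2/3$, then $\partial_tu$ has a mean square continuous version, which satisfies \eqref{pointwise} for every $t>0$. If $\alpha<2/3$, then \eqref{pointwise} fails, even if it is required only for almost every $t$.
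\end{theorem}

\begin{proof}
Let $\lambda_k=(k-\frac12)^2\pi^2$ for $k\ge1$. The functions $e_k(x)=\sqrt2\cos(\sqrt{\lambda_k}\,x)$ belong to $V$ and form an orthonormal basis of $X$. For $\Re z\ge0$, the function $v=J^*R_zW$ satisfies $zJv-v'=W$. Taking the inner product with $-e_k'$ and integrating by parts, we get
\begin{equation}\label{modes}
\langle J^*R_zW,e_k\rangle=\frac{\xi_k}{z+\lambda_k},\qquad\xi_k:=-\langle W,e_k'\rangle.
\end{equation}
By Lemma \ref{lem:cov}, $\mathbb E|\xi_k|^2=1$.

Suppose that \eqref{pointwise} holds for almost every $t$. For $p\ge1$, take $F(t)=te^{-pt}$. Then $\mathcal LF(p)=1/(4p^2)$ and $\|F\|_{H^1}^2=1/(4p^3)+1/(4p)\le1/(2p)$. By \eqref{laplace}, we have $p\mathcal L[\partial_tu](p)=\frac14J^*R_{p^\alpha}W$. Using \eqref{modes} and Jensen's inequality for the probability measure $pe^{-pt}dt$, we obtain
\[
\frac1{16}\sum_{k\ge1}\frac1{(p^\alpha+\lambda_k)^2}=\mathbb E\|p\mathcal L[\partial_tu](p)\|^2\le\frac C{2p}.
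\]
The terms with $k\le p^{\alpha/2}$ contribute at least a fixed positive multiple of $p^{-3\alpha/2}$. Letting $p\to\infty$ shows that $\alpha\ge2/3$.

Conversely, let $\alpha\ge2/3$ and $f=F'$. By Theorem \ref{thm:time} and \eqref{modes}, the Fourier transform of $\langle\partial_tu,e_k\rangle$ is $\xi_k\hat f(\omega)/(s+\lambda_k)$. Since $\Re s\ge0$ and $\lambda_k\ge k^2\ge1$,
\[
|s+\lambda_k|\ge\max\{|\omega|^\alpha,k^2\}\ge\max\{|\omega|^{2/3},k^2\}.
\]
For $\eta>0$, put $h(\eta)=\eta\big(|\hat f(\eta^3)|+|\hat f(-\eta^3)|\big)$. The substitution $\omega=\pm\eta^3$ gives $\|h\|^2_{L^2(\mathbb R_+)}\le\frac{4\pi}3\|f\|^2_{L^2(\mathbb R_+)}$ and
\[
a_k:=\int_{\mathbb R}\frac{|\hat f(\omega)|}{|s+\lambda_k|}\,d\omega\le\int_0^\infty\frac{3\eta\,h(\eta)}{\max\{\eta,k\}^2}\,d\eta\le6\int_0^\infty\frac{h(\eta)}{\eta+k}\,d\eta.
\]
Hilbert's inequality \cite[Chapter IX]{HLP} states that the integral operator with kernel $1/(\eta+k)$ has norm $\pi$ on $L^2(\mathbb R_+)$. As the last integral decreases in $k$, it follows that $\sum_ka_k^2\le36\pi^2\|h\|^2_{L^2(\mathbb R_+)}$. By Fourier inversion, $\langle\partial_tu(\cdot,t),e_k\rangle$ is $\xi_k$ times a deterministic continuous function of $t$ bounded by $a_k/(2\pi)$. The expansion of $\partial_tu$ in the basis $(e_k)$ therefore converges in mean square, uniformly in $t$, which proves the continuity and \eqref{pointwise}.
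\end{proof}

\end{document}
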